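\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,lmodern,hyperref}
\usepackage[margin=2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Dh}{\mathbb{D}^{h}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Orthogonal Dictionary Learning on a Single Image with Curved Edges: The Emergence of Curvelets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blind dictionary regularization, as used in quantitative MRI, learns an orthogonal dictionary from the overlapping patches of the image under reconstruction. We determine what is learned at the scale selected by the regularization parameters. The image is planar and piecewise smooth with curved edges; one isolated elliptical inclusion suffices. The patches have a fixed small physical size and the mesh is refined. We treat the $\ell_0$ penalty, and the $\ell_1$ penalty after subtraction of a local mean, with weights tied to a resolved scale $\delta$ and an accuracy $\eps$. We prove that every dictionary within a constant factor of the global minimum agrees at scale $\delta$ with the curvelet frame up to sparse mixing. Apart from a fraction $O(\eps)$ of its energy, the matrix of inner products between atoms and curvelets has at most $\eps^{-60}$ entries in each row and column, independently of the resolution. In particular, if $\delta$ is a suitable multiple of the mesh size, a fixed fraction of all atoms has correlation bounded below with a waveform of width $\delta$ and length $\sqrt\delta$. No planted dictionary or random model is assumed. The proof rests on an inverse uncertainty principle for two edges of different curvature. The conclusion persists under joint reconstruction from noisy data if the forward operator satisfies two-sided Lipschitz bounds.
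\end{abstract}

\section{Introduction}
Quantitative magnetic resonance imaging (qMRI) recovers maps of tissue parameters from indirect measurements $y^{\mathrm{obs}}\approx F(u)$. Such maps vary slowly within a tissue and jump across curved interfaces. Dong, Hinterm\"uller and Sirotenko \cite{DHS} regularize this nonlinear inverse problem by blind dictionary learning, following work on linear MRI \cite{RB}; see also \cite{CJSY}. Up to normalization, their problem reads
\begin{equation}\label{eq:intro}
\min_{v\in U_{ad},\ D\in O_K,\ C}\ \|F(v)-y^{\mathrm{obs}}\|^2+\alpha\|\nabla v\|^2
+\lambda\big(\|P\Dh v-DC\|_F^2+\beta\|C\|_q\big).
\end{equation}
Here $\Dh$ averages over pixels of size $h$, the operator $P$ collects all overlapping patches of $K$ pixels, and $O_K$ is the orthogonal group. The model is introduced with $q=0$ and then relaxed to $q=1$. Its motivation is that a learned dictionary should fit the image better than a prescribed one. However, \cite[Sections 4 and 6]{DHS} leaves open whether a good dictionary is identified, even from exact data.

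The established theory of dictionary identification does not address this question. It assumes a planted dictionary and, typically, independent random sparse coefficients \cite{GS,GWW,SWW}. A tissue map has no planted dictionary, and its patches are translates of one another. It is therefore not even clear in advance which object should be identified.

Experiments suggest an answer. Olshausen and Field \cite{OF} found that sparse coding of whitened images produces localized, oriented, band-pass atoms, and curvelet-like atoms appear in training on large patches \cite{SOZE}. Donoho \cite{Don} and Donoho and Flesia \cite{DF} proposed edges as the explanation. The supporting theorems show that elongated atoms are \emph{sufficient}. Wedgelet-based dictionaries \cite{Don}, curvelets \cite{CD} and shearlets \cite{GL} represent images with $C^2$ edges almost optimally, and parabolically scaled systems are related to each other by sparse matrices \cite{Kut,GK}. Sch\"afer \cite{Sch} showed that parabolic scaling is the best choice for curved edges within the family of $\alpha$-curvelets. In one dimension, Pad and Unser \cite{PU} observed numerically that optimization over all orthogonal matrices yields wavelets for certain sparse processes. We know of no theorem showing that optimization over \emph{all} orthogonal dictionaries must produce curvelet-like atoms. We prove such a theorem for a single deterministic image.

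\paragraph{Contributions}
\begin{enumerate}
\item We identify the learned dictionary (Theorem \ref{thm:main}). The image is piecewise smooth, and each direction under consideration is normal to two edges of different nonzero curvature. The patch size is fixed and small, the parameters satisfy \eqref{eq:param}, and for $q=1$ a local mean is subtracted. Then every dictionary within a constant factor of the optimum is related to the curvelets of scale $\delta$ by a matrix that is sparse up to a controlled error, uniformly in the resolution. Localization, orientation and the law $\text{width}\approx\text{length}^2$ are thus consequences of minimization (Corollary \ref{cor:atoms}).
\item The main tool is an inverse uncertainty principle (Lemma \ref{lem:key}). If the responses of an atom to two edges of different curvature are both concentrated on a set of area $O(\delta^{3/2})$, then only boundedly many of its curvelet coefficients at scale $\delta$ matter.
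\item The result carries over to the joint problem \eqref{eq:intro} under two-sided Lipschitz bounds on $F$ (Theorem \ref{thm:blind}). Moreover, a dictionary learned from one ellipse is sparse at scale $\delta$ for every other smooth convex inclusion of positive curvature (Theorem \ref{thm:transfer}).
\end{enumerate}

\section{Dictionary learning for piecewise smooth parameter maps}\label{sec:model}
Let $\Omega=(0,1)^2$. Functions are extended by zero, $\|\cdot\|$ is the norm of $L^2(\R^2)$, and $\widehat v(\xi)=\int v(x)e^{-\mathrm ix\cdot\xi}\dd x$. We consider one real parameter map $u$.

\subsection{The image model}
\begin{assumption}[On the image]\label{ass}\leavevmode
\begin{itemize}
\item[(A1)] $u=\sum_l g_l\one_{\Omega_l}$ is a finite sum with $g_l\in C^\infty(\R^2)$ and Lipschitz domains $\Omega_l\Subset\Omega$. Each $\partial\Omega_l$ is a finite union of compact regular $C^\infty$ arcs along which both coordinates are monotone.
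\item[(A2)] $\Theta$ is the unit circle $S^1$ or a closed subarc of positive length. For each $\nu_0\in\Theta$ there are two points $z_+^0,z_-^0$ such that, near $z_\pm^0$,
\[
u(x)=g_\pm(x)+\tilde g_\pm(x)\,\one_{\{\nu_0\cdot x<e_\pm(\nu_0^\perp\cdot x)\}}
\]
with $C^\infty$ functions $g_\pm,\tilde g_\pm,e_\pm$. The point $z_\pm^0$ lies on the graph of $e_\pm$, and at these points
\[
\tilde g_\pm\ne0,\qquad e_\pm'=0,\qquad e_\pm''\neq0,\qquad e_+''\ne e_-''.
\]
\end{itemize}
\end{assumption}

\begin{remark}[Examples]
Condition (A1) admits piecewise analytic and smooth convex boundaries. Suppose that $u$ has a nowhere vanishing jump across a closed smooth curve that meets no other edge. At the two extreme points of this curve in direction $\nu_0$, the second derivatives in (A2) have opposite signs unless one vanishes. By Sard's theorem, neither vanishes for almost every $\nu_0$. The condition is open in $\nu_0$, so (A2) holds for some arc $\Theta$. If the curve has positive curvature, it holds with $\Theta=S^1$. The Shepp--Logan phantom is an example.
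\end{remark}

\subsection{The learning problems}
Fix the patch $Q=[0,\ell)^2$ with $\ell\le1$. For $p\in\mathbb N$ let $h=\ell/p$ and $K=p^2$. The operator $\Dh$ is the orthogonal projection onto functions that are constant on the cells of $h\Z^2$. We identify such functions on $Q$ with vectors in $\R^K$ through the $L^2$-normalized pixel indicators. The columns $d_1,\dots,d_K$ of $D\in O_K$ are then orthonormal functions in $L^2(Q)$, called atoms. The matrix $P\Dh v$ has the columns $(\Dh v)(\cdot-x)\one_Q$, $x\in h\Z^2$. For compactly supported $v$ only finitely many are nonzero, and
\begin{equation}\label{eq:P}
\|P\Dh v\|_F^2=K\|\Dh v\|^2 .
\end{equation}

We describe the regularization parameters by a scale $\delta$ and an accuracy $\eps$:
\begin{equation}\label{eq:param}
\delta\in\{4^{-j}:j\ge1\},\qquad \delta\le\eps\le1,\qquad h\le\eps\delta,\qquad
\tau_0=(\eps\delta)^{3/4},\qquad \tau_1=\eps\delta^{3/4}.
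\end{equation}
Fix a probability measure $\kappa$ on the closed unit disc with $\widehat\kappa(\xi)\ne1$ for $0<|\xi|\le2$. Every probability density on the disc qualifies, and so does the uniform measure on the four points $(\pm1,0),(0,\pm1)$. Let $\kappa_\delta$ be the image of $\kappa$ under $x\mapsto\delta x$, and put
\[
H_0v=v,\qquad H_1v=v-\kappa_\delta*v .
\]
Thus $H_1$ subtracts a local mean. It plays the role of the whitening filter in \cite{OF}. For $q\in\{0,1\}$ we study
\begin{equation}\label{eq:Pq}
\min_{D\in O_K,\ C}\ J_q(u,D,C),\qquad
J_q(v,D,C):=\frac1K\Big(\|P\Dh H_qv-DC\|_F^2+\tau_q^{2-q}\|C\|_q\Big).\tag{$P_q$}
\end{equation}
Here $\|C\|_0$ counts the nonzero entries and $\|C\|_1$ sums their moduli. Minimizers exist, since eliminating $C$ by thresholding leaves a continuous function on $O_K$.

Constants in $\lesssim$ may depend on $u,\Theta,\ell,\kappa$ and on the windows fixed below. They never depend on $\delta,\eps,h$ or $D$. The function $u$ is bounded, has bounded variation, and is Lipschitz away from its edges, which meet $O(1/h)$ pixels. Hence, uniformly in $x\in\R^2$,
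\begin{equation}\label{eq:elem}
\|(I-\Dh)[(H_qu)(\cdot-x)]\|^2\lesssim h,\qquad \|H_1u\|^2\lesssim\delta .
\end{equation}
The first bound for $q=1$ follows from the one for $q=0$ by averaging over translates.

\subsection{Curvelets and the value of the learning problems}
We use a complex version of the frame of Cand\`es and Donoho \cite{CD}. Choose nonnegative windows $W\in C_c^\infty((1/8,2))$ and $V\in C_c^\infty((-1,1))$ with $\sum_{j\in\Z}W(4^{-j}t)^2=1$ for $t>0$ and $\sum_{n\in\Z}V(t-n)^2=1$ for all $t$. At the scale $\delta_j=4^{-j}$, $j\ge1$, let $\nu$ run through $8\cdot2^j$ equally spaced unit vectors, and set
\[
\Lambda_\nu x=\big(\delta_j^{-1}\nu\cdot x,\ \delta_j^{-1/2}\nu^\perp\cdot x\big),\qquad
W_\nu(\xi)=W(\delta_j|\xi|)\,V\Big(\frac{4\angle(\xi,\nu)}{\pi\sqrt{\delta_j}}\Big).
\]
The curvelet with index $\mu=(j,\nu,k)$, $k\in\Z^2$, and centre $x_\mu=\Lambda_\nu^{-1}k$ is
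\[
\gamma_\mu(x)=\delta_j^{-3/4}\psi_j(\Lambda_\nu x-k),\qquad \widehat\psi_j(\eta)=W_\nu(\Lambda_\nu^\top\eta).
\]
It has width $\delta_j$, length $\sqrt{\delta_j}$ and normal $\nu$. We write $\M_j$ for the indices of scale $\delta_j$.

We call a function a \emph{profile} if its Fourier transform is supported in $[1/16,2]\times[-2,2]$ and each derivative of this transform is bounded independently of $j$ and $\nu$. The $\psi_j$ are profiles. Profiles decay rapidly, with uniform bounds, and they are preserved by $\partial_2$ and $\partial_1^{-1}$. Fourier series on $[-\pi,\pi]^2$ give, for fixed $j$ and $\nu$,
\begin{equation}\label{eq:parseval}
\sum_k|\langle v,\gamma_\mu\rangle|^2=\frac1{4\pi^2}\int|\widehat v|^2W_\nu^2,\qquad
\sum_k|\gamma_\mu(x)|^2=c_W\delta_j^{-3/2},\qquad
\sum_k|\nabla\gamma_\mu(x)|^2\le4c_W\delta_j^{-7/2},
\end{equation}
with a constant $c_W>0$. For $j=0$ we add the integer translates of the Schwartz function with Fourier transform $(1-\sum_{j\ge1}W(\delta_j|\xi|)^2)^{1/2}$. The resulting system is a Parseval frame of $L^2(\R^2)$.

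\begin{lemma}[Curvelet coefficients of patches]\label{lem:coef}
Let (A1) hold and fix $0<s\le1$. Uniformly in $x\in\R^2$ and $j\ge0$,
\begin{align}
\sum_{\mu\in\M_j}|\langle u(\cdot-x)\one_Q,\gamma_\mu\rangle|^s&\lesssim\delta_j^{3s/4-1/2},\label{eq:coef0}\\
\sum_{\mu\in\M_j}|\langle (H_1u)(\cdot-x)\one_Q,\gamma_\mu\rangle|&\lesssim\delta_j^{1/4}\min(1,\delta/\delta_j).\label{eq:coef1}
\end{align}
\end{lemma}
\begin{proof}
This is a variant of the estimates in \cite{CD} for smooth edges cut off by the patch boundary. The proof is given in Appendix A.
\end{proof}

Orthogonalizing the first $K$ curvelets by a polar decomposition gives a competitor for \eqref{eq:Pq}.

\begin{lemma}[The optimal value]\label{lem:value}
Under (A1) and \eqref{eq:param}, $\min_{D,C}J_q(u,D,C)\lesssim\eps\delta$ for $q=0,1$.
\end{lemma}
\begin{proof}
Let $\mathcal J_n$ consist of the indices with $j\le n$ and $|x_\mu|\le2^{n-j+2}$. Then $\#\mathcal J_n\lesssim\sum_{j\le n}16^j4^{n-j}\lesssim16^n$. Take the largest $n$ with $2\#\mathcal J_n\le K$, so that $4^{-n}\lesssim h$. If there is no such $n$, then $\eps\delta\ge h\gtrsim1$ and $C=0$ suffices.

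For real $v\in L^2(Q)$, let $Tv\in\R^K$ list the real and imaginary parts of $\langle v,\gamma_\mu\rangle$, $\mu\in\mathcal J_n$, padded with zeros. Then
\[
N(v)^2:=\|v\|^2-|Tv|^2=\sum_{\mu\notin\mathcal J_n}|\langle v,\gamma_\mu\rangle|^2
\]
defines a seminorm $N\le\|\cdot\|$. Put $w_x=(H_qu)(\cdot-x)\one_Q$. We claim that $N(w_x)^2\lesssim h$. By averaging it suffices to treat $q=0$. The bound $|\langle w_x,\gamma_\mu\rangle|\lesssim\delta_j^{3/4}$ and \eqref{eq:coef0} with $s=1$ give
\begin{equation}\label{eq:energy}
\sum_{\mu\in\M_j}|\langle w_x,\gamma_\mu\rangle|^2\lesssim\delta_j ,
\end{equation}
so the scales $j>n$ contribute $O(4^{-n})$. The omitted indices with $j\le n$ satisfy $|\Lambda_\nu y-k|\ge2^n$ for $y\in Q$. By rapid decay they contribute $O(4^{-n})$ as well. This proves the claim.

On the $K$-dimensional pixel space write $T=UR$, with $U$ orthogonal and $0\le R\le I$. For $v$ in this space,
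\[
|Uv-Tv|^2=\|(I-R)v\|^2\le\langle(I-R^2)v,v\rangle=N(v)^2 .
\]
Set $D=U^\top$. By \eqref{eq:elem},
\[
|D^\top\Dh w_x-Tw_x|\le N(w_x)+2\|w_x-\Dh w_x\|\lesssim h^{1/2}.
\]
There are $O(K)$ nonzero patches, so it remains to bound the cost of one of them. For $q=1$ use the code $Tw_x$. By \eqref{eq:coef1} its cost is $O(h+\tau_1\delta^{1/4})=O(\eps\delta)$. For $q=0$ keep the entries of $Tw_x$ of modulus above $\tau_0$. By \eqref{eq:energy} and \eqref{eq:coef0} with $s=1/2$, the cost is at most a constant times
\[
h+\sum_{j\ge0}\min\big(\delta_j,\ \tau_0^{3/2}\delta_j^{-1/8}\big)\lesssim h+\tau_0^{4/3}\lesssim\eps\delta.\qedhere
\]
\end{proof}

\section{Identifiability of the learned dictionary}\label{sec:ident}
From now on Assumption \ref{ass} holds and $\delta=\delta_j$ is sufficiently small. We compare a dictionary with the curvelets of this scale through the matrix
\begin{equation}\label{eq:G}
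G_{i\mu}=\int_Qd_i\gamma_\mu\dd x,\qquad 1\le i\le K,\quad \mu=(j,\nu,k)\in\M_j,\quad\nu\in\Theta .
\end{equation}
All rows and columns of $G$ have Euclidean norm at most one. Its energy does not depend on $D$, because $\sum_i|G_{i\mu}|^2=\|\Dh\gamma_\mu\|_{L^2(Q)}^2$. The Poincar\'e constant of a pixel is $h/\pi$, and $h\le\delta$. Hence \eqref{eq:parseval} gives, for each direction $\nu\in\Theta$,
\begin{equation}\label{eq:mass}
\tfrac12c_W\ell^2\delta^{-3/2}\le\sum_{i,k}|G_{i\mu}|^2\le c_W\ell^2\delta^{-3/2},
\qquad\text{and so}\qquad\|G\|_F^2\asymp\delta^{-2}.
\end{equation}
We will show that minimization forces this energy into entries whose size does not tend to zero with $\delta$.

\subsection{Reading curvelet coefficients off an edge}
Fix $\nu_0\in\Theta$. Since $e_\pm''\ne0$, for $\xi/|\xi|$ near $\nu_0$ there is a unique edge point $z_\pm(\xi)$ near $z_\pm^0$ with normal $\xi/|\xi|$. It depends smoothly on $\xi$. Choose smooth cutoffs $\chi_\pm$ that equal one on the discs of some radius $2r$ about $z_\pm^0$. We take their supports so small that the representation in (A2) and $e_\pm''\ne0$ hold there. Then choose a short closed arc $\Theta'$ about $\nu_0$ on which $|z_\pm(\nu)-z_\pm^0|<r$.

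The derivative of $z_\pm(\nu)$ with respect to the angle of $\nu$ is $R_\pm(\nu)\nu^\perp$, where $R_\pm$ is the signed radius of curvature. By (A2), $R_+\neq R_-$ on $\Theta'$ if this arc is short enough. Therefore
\[
\zeta(\nu):=z_+(\nu)-z_-(\nu)
\]
traces a regular curve with normal $\nu$ and nonzero curvature. In coordinates with $\nu_0=(0,1)$, this curve is part of the graph of a function $\sigma$, which we extend so that
\begin{equation}\label{eq:sigma}
\sigma\in C^2(\R),\qquad|\sigma''|\asymp1\ \text{ on }\R,\qquad
|\zeta_1(\nu)-\zeta_1(\nu')|\asymp|\nu-\nu'|\ \text{ for }\nu,\nu'\in\Theta'.
\end{equation}

Finitely many such arcs $\Theta'$ cover $\Theta$. Let $\ell_0$ be the minimum of $1$ and the corresponding numbers $r/10$, and assume $\ell\le\ell_0$. In the next two lemmas one arc is fixed, and $\mu$ runs over the indices in $\M_j$ with $\nu\in\Theta'$. We put
\[
f=u-\kappa_\delta*u,\qquad
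\omega^\pm_\mu(x)=\big(1+|\Lambda_\nu(x+z_\pm(\nu))-k|\big)^{-6}.
\]
Each of the two edges allows us to synthesize $\gamma_\mu$ from translates of $f$. The underlying linearization of the phase on parabolic sectors is classical \cite{SSS,CDe}.

\begin{lemma}[Two syntheses of a curvelet]\label{lem:probe}
There are functions $m_\mu^\pm$ with the following properties.
\begin{itemize}
\item[(i)] $|m_\mu^\pm|\lesssim\delta^{-3/4}\omega_\mu^\pm$.
\item[(ii)] $\sum_\mu|\int b\,m_\mu^\pm|^2\lesssim\|b\|^2$ for all $b\in L^2(\R^2)$.
\item[(iii)] If $\dist(x_\mu,Q)\le\ell$, then $|m^\pm_\mu*f-\delta^{3/2}\gamma_\mu|\lesssim\delta^2$ on $Q$.
\end{itemize}
\end{lemma}
\begin{proof}
We drop the sign and write the edge as $x_2=e(x_1)$. Then
\[
\widehat{\chi u}(\xi)=\int \exp\big(-\mathrm i(\xi_1t+\xi_2e(t))\big)\Big(\int(\chi u)(t,e(t)+s)\exp(-\mathrm i\xi_2s)\dd s\Big)\dd t .
\]
By integration by parts, the inner integral is a symbol of order $-1$ in $\xi_2$, smooth and compactly supported in $t$. Its leading term is the jump of $\chi u$ divided by $\mathrm i\xi_2$. For $\xi/|\xi|$ near $\Theta'$, the phase of the outer integral has exactly one stationary point, and this point is nondegenerate. The stationary phase theorem with parameters \cite[Section 1.1]{Sog}, \cite[Theorem 7.7.5]{Hor} gives, for large $|\xi|$ in these directions,
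\begin{equation}\label{eq:symbol}
\widehat{\chi u}(\xi)=a(\xi)\exp(-\mathrm i\xi\cdot z(\xi)),\qquad
|a(\xi)|\gtrsim|\xi|^{-3/2},\qquad|\partial^\alpha a(\xi)|\lesssim_\alpha|\xi|^{-3/2-|\alpha|}.
\end{equation}
Let $f_\chi=\chi u-\kappa_\delta*(\chi u)$ and define $m_\mu$ by
\[
\widehat m_\mu(\xi)=\delta^{3/2}\frac{\widehat\gamma_\mu(\xi)}{\widehat f_\chi(\xi)}
=\widehat\gamma_\mu(\xi)\exp(\mathrm i\xi\cdot z(\nu))\,Y_\nu(\xi),\qquad
Y_\nu(\xi)=\frac{\delta^{3/2}\exp\big(\mathrm i\xi\cdot(z(\xi)-z(\nu))\big)}{a(\xi)\,(1-\widehat\kappa(\delta\xi))}.
\]
Since $\nabla(\xi\cdot z(\xi))=z(\xi)$, the one-homogeneous function $\xi\cdot(z(\xi)-z(\nu))$ vanishes to second order on the ray through $\nu$. For $\xi=\Lambda_\nu^\top\eta$ it therefore equals $\eta_2^2/\eta_1$ times a smooth function of $\sqrt\delta\,\eta_2/\eta_1$. Together with \eqref{eq:symbol} and the condition on $\widehat\kappa$, this shows that $Y_\nu(\Lambda_\nu^\top\eta)$ and each of its $\eta$-derivatives are uniformly bounded on the support of $\widehat\psi_j$. Thus
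\[
m_\mu(x)=\delta^{-3/4}\phi_\nu\big(\Lambda_\nu(x+z(\nu))-k\big)
\]
with a profile $\phi_\nu$, which gives (i). Property (ii) follows from \eqref{eq:parseval}, the bound on $Y_\nu$, and $\sum_\nu W_\nu^2\le1$.

By construction, $m_\mu*f_\chi=\delta^{3/2}\gamma_\mu$. The function $f-f_\chi$ is uniformly bounded and vanishes within distance $r-\delta$ of $z(\nu)$. Let $y\in Q$, so that $|y-x_\mu|\le3\ell$. Then $(f-f_\chi)(y-x)\neq0$ requires that $x$ have distance at least $r-\delta-3\ell\ge r/2$ from the centre $x_\mu-z(\nu)$ of $m_\mu$. Rapid decay of $\phi_\nu$ yields (iii).
\end{proof}

\subsection{An inverse uncertainty principle}
The functions $m_\mu^+$ and $m_\mu^-$ are concentrated on two rectangles of size $\delta\times\sqrt\delta$ that differ by the shift $\zeta(\nu)$. This shift moves along a curved arc as $\nu$ turns. We show that a function with small support can consequently correlate with both systems only through a few indices. The proof combines the Hilbert--Schmidt estimate of Donoho and Stark \cite{DS} with two counting arguments: C\'ordoba's for thin rectangles \cite{Cor}, and the Cauchy--Schwarz argument familiar from the unit distance problem \cite{Erd}.

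\begin{lemma}[Inverse uncertainty principle]\label{lem:key}
Let $A\ge1$, $0<\eps\le1$, and let $S\subset\R^2$ be measurable with $|S|\le A\delta^{3/2}$. There is an index set $\I(S)$ with
\begin{equation}\label{eq:count}
\#\I(S)\lesssim A^{17}\eps^{-24}\,\delta^{-3/2}|S|
\end{equation}
such that every $b\in L^2(\R^2)$ vanishing outside $S$ satisfies
\begin{equation}\label{eq:key}
\sum_{\mu\notin\I(S)}\Big|\int b\,m_\mu^+\Big|\,\Big|\int b\,m_\mu^-\Big|\lesssim\eps\|b\|^2 .
\end{equation}
The constants are independent of $A$, $\eps$, $\delta$ and $S$.
\end{lemma}
\begin{proof}
Set
\[
L=A^3\eps^{-4},\qquad\theta=A^{-4}\eps^6,\qquad
\I(S)=\Big\{\mu:\int_S\omega_\mu^->\theta\delta^{3/2}\Big\}.
\]

\emph{Step I: the size of $\I(S)$.} For fixed $\nu$ we have $\sum_k\omega_\mu^\pm\lesssim1$. Moreover, integration in the coordinates $(\nu\cdot x,\nu'\cdot x)$ gives the second of the bounds
\[
\int\omega_\mu^-\lesssim\delta^{3/2},\qquad
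\int\omega_\mu^-\omega_{\mu'}^-\lesssim\frac{\delta^2}{|\nu-\nu'|}\quad(\nu\ne\nu').
\]
Take any $n\geq1$ distinct indices in $\I(S)$, and let $\Psi$ be the sum of their weights $\omega_\mu^-$. Fix one of these indices. There are $O(\sqrt n)$ directions with $|\nu'-\nu|\le\sqrt{n\delta}$, and each contributes $O(\delta^{3/2})$ to $\int\omega_\mu^-\Psi$. Each remaining index contributes $O(\delta^{3/2}/\sqrt n)$. Thus $\|\Psi\|^2\lesssim n^{3/2}\delta^{3/2}$, and
\[
(n\theta\delta^{3/2})^2\le\Big(\int_S\Psi\Big)^2\lesssim|S|\,n^{3/2}\delta^{3/2}.
\]
Hence $n\lesssim\theta^{-4}(\delta^{-3/2}|S|)^2\le A\theta^{-4}\delta^{-3/2}|S|$, which is \eqref{eq:count}.

\emph{Step II: the kernel of the remaining indices.} Put
\[
\mathcal K(x,y)=\sum_{\mu\notin\I(S)}\omega_\mu^+(x)\omega_\mu^-(y),\qquad
\Phi_\nu(z)=\big(1+|\Lambda_\nu(z-\zeta(\nu))|\big)^{-6}.
\]
For fixed $\nu$, summation over the lattice gives $\sum_k\omega^+_\mu(x)\omega^-_\mu(y)\lesssim\Phi_\nu(y-x)$. The graph of $\sigma$ has normal $\nu$ at $\zeta(\nu)$. By Taylor's formula,
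\[
|z_2-\sigma(z_1)|\lesssim|\nu\cdot(z-\zeta(\nu))|+|z-\zeta(\nu)|^2
\lesssim\delta\big(1+|\Lambda_\nu(z-\zeta(\nu))|\big)^2 .
\]
It follows that
\begin{equation}\label{eq:Phi}
\Phi_\nu(z)\lesssim\Big(1+\frac{|z_2-\sigma(z_1)|}\delta\Big)^{-2}\Big(1+\frac{|z_1-\zeta_1(\nu)|}{\sqrt\delta}\Big)^{-2}.
\end{equation}
By \eqref{eq:sigma}, the numbers $\zeta_1(\nu)$ are separated by a constant times $\sqrt\delta$. Summing over $\nu$, we obtain
\[
\mathcal K(x,y)\lesssim\big(1+\delta^{-1}|y_2-x_2-\sigma(y_1-x_1)|\big)^{-2}\le1 .
\]
For $y_1\ne y_1'$, integration first in $x_2$ now gives
\begin{equation}\label{eq:transversal}
\int\mathcal K(x,y)\mathcal K(x,y')\dd x
\lesssim\delta\int\Big(1+\frac{|y_2-y_2'-\sigma(y_1-x_1)+\sigma(y_1'-x_1)|}\delta\Big)^{-2}\dd x_1
\lesssim\frac{\delta^2}{|y_1-y_1'|}.
\end{equation}
Indeed, by \eqref{eq:sigma} the expression inside the modulus is monotone in $x_1$, with derivative of size $\gtrsim|y_1-y_1'|$.

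\emph{Step III: counting incidences.} Let $X=\delta^{-3}\int_S\int_S\mathcal K$, which is finite. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
X^2\le A\delta^{-9/2}\int_S\int_S\int_S\mathcal K(x,y)\mathcal K(x,y')\dd y'\dd y\dd x .
\end{equation}
By \eqref{eq:transversal}, the pairs with $|y_1-y_1'|>L\sqrt\delta$ contribute $O(A^3/L)$ to the right-hand side.

For the other pairs, fix $x$ and $y$ and split $\mathcal K(x,y')$ by direction. There are $O(L)$ directions with $|y_1-x_1-\zeta_1(\nu)|\le2L\sqrt\delta$. By the definition of $\I(S)$, each contributes at most $\theta\delta^{3/2}\sum_k\omega_\mu^+(x)\lesssim\theta\delta^{3/2}$ to the integral over $y'\in S$. All remaining directions satisfy $|y_1'-x_1-\zeta_1(\nu)|\ge L\sqrt\delta$. By \eqref{eq:Phi}, their total contribution to $\mathcal K(x,y')$ is $O(1/L)$. Thus
\[
\int_{S\cap\{|y_1'-y_1|\le L\sqrt\delta\}}\mathcal K(x,y')\dd y'\lesssim\delta^{3/2}(L\theta+A/L).
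\]
Inserting both estimates into \eqref{eq:CS}, we find
\[
X^2\lesssim A^3/L+A(L\theta+A/L)X\lesssim\eps^4+\eps^2X ,
\]
so that $X\lesssim\eps^2$. By Lemma \ref{lem:probe}(i), the left-hand side of \eqref{eq:key} is at most a constant times
\[
\delta^{-3/2}\int_S\int_S|b(x)|\,\mathcal K(x,y)\,|b(y)|\dd y\dd x
\le\|b\|^2\Big(\delta^{-3}\int_S\int_S\mathcal K^2\Big)^{1/2}\lesssim X^{1/2}\|b\|^2,
\]
where we used $\mathcal K\lesssim1$. This proves \eqref{eq:key}.
\end{proof}

\subsection{From a small objective value to the shape of the atoms}
For $\tau>0$ and $w\in L^2(\R^2)$ define the coding cost over all real shifts,
\[
\E_\tau(w,D)=\sum_{i=1}^K\int_{\R^2}\min\big(|\langle w(\cdot-x),d_i\rangle|^2,\tau^2\big)\dd x .
\]
The map $w\mapsto\E_\tau(w,D)^{1/2}$ is subadditive and translation invariant. By Bessel's inequality,
\begin{equation}\label{eq:bessel}
\E_\tau(w,D)\le\sum_i\int|\langle w(\cdot-x),d_i\rangle|^2\dd x\le\ell^2\|w\|^2 .
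\end{equation}
The overlap of the patches enters through the next lemma.

\begin{lemma}[From pixel shifts to all shifts]\label{lem:shift}
For all $D\in O_K$ and all $C$, we have $\E_{\tau_q}(H_qu,D)\lesssim J_q(u,D,C)+h$.
\end{lemma}
\begin{proof}
Let $w=\Dh H_qu$. Since $D$ is orthogonal, minimization over $C$ decouples into scalar problems. This gives
\[
K J_q(u,D,C)\ge\frac14\sum_i\sum_{x\in h\Z^2}\min\big(|\langle w(\cdot-x),d_i\rangle|^2,\tau_q^2\big).
\]
The function $x\mapsto\langle w(\cdot-x),d_i\rangle$ is bilinear on each grid cell, so its modulus is largest at a corner. Hence $\E_{\tau_q}(w,D)\le16h^2KJ_q=16\ell^2J_q$. Subadditivity, \eqref{eq:bessel} and \eqref{eq:elem} finish the proof.
\end{proof}

We can now prove the main result.

\begin{theorem}[Identification up to sparse mixing]\label{thm:main}
Let Assumption \ref{ass} hold and let $0<\ell\le\ell_0(u,\Theta)$. There are $\delta_0,c_1>0$ with the following property. Let $q\in\{0,1\}$, let the parameters satisfy \eqref{eq:param} with $\delta\le\delta_0$, and let $M\ge1$. If $D\in O_K$ and
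\begin{equation}\label{eq:near}
J_q(u,D,C)\le M\eps\delta\qquad\text{for some }C,
\end{equation}
then the matrix \eqref{eq:G} satisfies
\begin{equation}\label{eq:main}
\sum_{|G_{i\mu}|\le\eps^{30}}|G_{i\mu}|^2\le c_1M\eps\,\|G\|_F^2 .
\end{equation}
Each row and each column of $G$ contains at most $\eps^{-60}$ of the remaining entries. Every pair $(D,C)$ within a fixed factor of the global minimum of \eqref{eq:Pq} satisfies \eqref{eq:near}, with $M$ independent of $\delta$, $\eps$ and $h$.
\end{theorem}
\begin{proof}
The last assertion is Lemma \ref{lem:value}. The count of large entries holds because rows and columns have norm at most one. It remains to prove \eqref{eq:main}. By \eqref{eq:mass}, it suffices to bound the contribution of each arc $\Theta'$ by $O(M\eps\delta^{-2})$.

\emph{Step I: the responses of the atoms.} Write $\tau=\tau_q$. For $q=1$ let $f=H_1u$. For $q=0$, where $\kappa$ does not occur in the problem, let $f=u-\kappa_\delta*u$ with the four-point measure $\kappa$. In that case subadditivity and translation invariance give $\E_\tau(f,D)\le25\E_\tau(u,D)$. In both cases, Lemma \ref{lem:shift} and $h\le\eps\delta$ yield $\E_\tau(f,D)\lesssim M\eps\delta$. Define
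\[
\varphi_i(x)=\langle f(\cdot-x),d_i\rangle,\qquad S_i=\{|\varphi_i|>\tau\},\qquad b_i=\varphi_i\one_{S_i}.
\]
By the definition of $\E_\tau$, and by \eqref{eq:bessel} and \eqref{eq:elem},
\begin{equation}\label{eq:budget}
\tau^2\sum_i|S_i|+\sum_i\|\varphi_i-b_i\|^2\lesssim M\eps\delta,\qquad\sum_i\|b_i\|^2\lesssim\delta .
\end{equation}
Put $A=\delta^{3/2}/\tau^2$. This equals $\eps^{-3/2}$ for $q=0$ and $\eps^{-2}$ for $q=1$. Then
\begin{equation}\label{eq:area}
\delta^{-3/2}\sum_i|S_i|\lesssim AM\eps\delta^{-2}.
\end{equation}

\emph{Step II: discarding rows and columns.} By \eqref{eq:area}, only $O(M\eps\delta^{-2})$ rows have $|S_i|>A\delta^{3/2}$. Each has norm at most one, so we may discard them. The columns with $\dist(x_\mu,Q)>\ell$ have total energy at most $\sum_\mu\|\gamma_\mu\|_{L^2(Q)}^2$, summed over these columns. This is $O(1)$ by rapid decay, so we discard them too. There remain $O(\delta^{-2})$ columns. All sums below run over the remaining rows and columns.

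\emph{Step III: entries outside $\I(S_i)$.} By Fubini's theorem, $\int\varphi_im_\mu^\pm=\int_Qd_i\,(m_\mu^\pm*f)$. Therefore, for both signs,
\[
\delta^{3/2}G_{i\mu}=\int b_im_\mu^\pm+\varrho_{i\mu}^\pm,\qquad
\varrho^\pm_{i\mu}=\int(\varphi_i-b_i)m_\mu^\pm-\int_Qd_i\,(m_\mu^\pm*f-\delta^{3/2}\gamma_\mu).
\]
We estimate the first term of $\varrho^\pm$ by Lemma \ref{lem:probe}(ii) and \eqref{eq:budget}. For the second we use Bessel's inequality in $i$ and Lemma \ref{lem:probe}(iii). Since $\delta\le\eps$, this gives
\[
\sum_{i,\mu}|\varrho_{i\mu}^\pm|^2\lesssim M\eps\delta+\delta^{-2}\delta^4\lesssim M\eps\delta .
\]
For each entry, choose the sign for which $|\int b_im_\mu^\pm|$ is smaller. Then
\[
\delta^3|G_{i\mu}|^2\le2\Big|\int b_im_\mu^+\Big|\,\Big|\int b_im_\mu^-\Big|+2|\varrho_{i\mu}^+|^2+2|\varrho_{i\mu}^-|^2 .
\]
Lemma \ref{lem:key} and \eqref{eq:budget} now imply
\[
\sum_i\sum_{\mu\notin\I(S_i)}|G_{i\mu}|^2\lesssim\delta^{-3}\Big(\eps\sum_i\|b_i\|^2+M\eps\delta\Big)\lesssim M\eps\delta^{-2}.
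\]

\emph{Step IV: small entries inside $\I(S_i)$.} By \eqref{eq:count}, \eqref{eq:area} and $A\le\eps^{-2}$,
\[
\sum_i\#\I(S_i)\lesssim A^{18}\eps^{-24}M\eps\delta^{-2}\le\eps^{-60}M\eps\delta^{-2}.
\]
Those of these entries that have modulus at most $\eps^{30}$ thus carry energy $O(M\eps\delta^{-2})$. This proves \eqref{eq:main}.
\end{proof}

\begin{corollary}[A fixed fraction of the atoms]\label{cor:atoms}
Let $u$ and $\ell$ be as in Theorem \ref{thm:main}. Fix $M\ge1$ and a subarc $\Theta_1\subset\Theta$ of positive length. There are $\eps,c>0$ such that the following holds for all sufficiently large $p$. Let $\delta$ be the power of $4$ in $[h/\eps,4h/\eps)$. Then every dictionary satisfying \eqref{eq:near} contains at least $cK$ atoms $d_i$ with
\[
\max\big\{|\langle d_i,\gamma_\mu\rangle|:\ \gamma_\mu\text{ has scale }\delta\text{ and normal in }\Theta_1\big\}\ge c .
\]
\end{corollary}
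\begin{proof}
By \eqref{eq:mass}, the columns with normal in $\Theta_1$ have energy at least $c'\delta^{-2}$ for some $c'>0$. Fix $\eps$ so small that the right-hand side of \eqref{eq:main} is at most $c'\delta^{-2}/2$. Rows have norm at most one. Hence at least $c'\delta^{-2}/2\ge c'\eps^2K/(32\ell^2)$ rows have an entry of modulus above $\eps^{30}$ in these columns.
\end{proof}

\begin{remark}[Interpretation]
The curvelets in Corollary \ref{cor:atoms} are a bounded number of pixels wide and of order $\sqrt p$ pixels long. For comparison, all entries of $G$ are $O(\delta^{1/4})$ for the pixel basis and $O(\delta^{3/4})$ for the discrete cosine basis. Note also that $J_0$ depends on $\eps$ and $\delta$ only through their product. A single minimizer is therefore described at all scales $\tau_0^{4/3}\le\delta\le\min(\tau_0^{2/3},\delta_0)$, with $\eps=\tau_0^{4/3}/\delta$.
\end{remark}

\begin{remark}[Sparse mixing is unavoidable]
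Planted dictionaries are usually identified up to a signed permutation. Under \eqref{eq:near} a larger ambiguity is present. If $O$ is orthogonal and block diagonal with blocks of size $n$, then $J_q(u,DO^\top,OC)\le nJ_q(u,D,C)$.
\end{remark}

\section{Regularization and stability properties}
We return to the joint problem \eqref{eq:intro}. Let the true map $u$ take values in an interval $[a,b]$ containing zero; in qMRI this means that a known background value has been subtracted. Put $U_{ad}=\{v\in H_0^1(\Omega):a\le v\le b\}$. We assume that the forward operator, with values in a Hilbert space $Y$, satisfies
\begin{equation}\label{eq:F}
L_F^{-1}\|v-u\|\le\|F(v)-F(u)\|_Y\le L_F\|v-u\|\qquad\text{for all }v\in U_{ad}.
\end{equation}
For the Bloch model the upper bound follows from \cite[Theorem 1]{DHS}. The lower bound is an assumption on the acquisition, which we do not verify here.

\begin{theorem}[Identification during blind reconstruction]\label{thm:blind}
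Let $u,\ell,q$ and the parameters be as in Theorem \ref{thm:main}, with $\delta$ sufficiently small. Assume \eqref{eq:F}, $\|y^{\mathrm{obs}}-F(u)\|_Y^2\le\eps\delta$ and $0<\alpha\le(\eps\delta)^2$. For $v\in U_{ad}$ and $D\in O_K$ let
\[
J(v,D,C)=\|F(v)-y^{\mathrm{obs}}\|_Y^2+\alpha\|\nabla v\|^2+J_q(v,D,C).
\]
Then $\inf J\lesssim\eps\delta$. If $J(v,D,C)\le M\eps\delta$ with $M\ge1$, then $D$ satisfies \eqref{eq:main}. The constants now also depend on $L_F$.
\end{theorem}
\begin{proof}
Mollify $u$ at scale $\eps\delta$. Since $u$ is bounded and of bounded variation, this gives $\tilde u\in U_{ad}$ with $\|\tilde u-u\|^2\lesssim\eps\delta$ and $\|\nabla\tilde u\|^2\lesssim(\eps\delta)^{-1}$. By \eqref{eq:P} and $\|H_q\|\le2$,
\begin{equation}\label{eq:pert}
J_q(v_1,D,C)\le2J_q(v_2,D,C)+8\|v_1-v_2\|^2 .
\end{equation}
Testing $J$ with $\tilde u$ and the pair from Lemma \ref{lem:value} proves the first claim. If $J(v,D,C)\le M\eps\delta$, then \eqref{eq:F} gives $\|v-u\|^2\lesssim M\eps\delta$. By \eqref{eq:pert}, $J_q(u,D,C)\lesssim M\eps\delta$, and Theorem \ref{thm:main} applies.
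\end{proof}

The conclusion \eqref{eq:main} no longer refers to the training image. It therefore implies sparsity for images that were never seen.

\begin{theorem}[Transfer to other images]\label{thm:transfer}
Let $D$ satisfy the hypotheses of Theorem \ref{thm:main} with $\Theta=S^1$. Let $v=g\one_E$, where $g\in C^\infty(\R^2)$ and $E$ is a bounded convex set with $C^\infty$ boundary of positive curvature. Define its component at scale $\delta$ by $\widehat{v_\delta}(\xi)=W(\delta|\xi|)^2\widehat v(\xi)$. Then, with a constant that also depends on $v$,
\[
\E_{\tau'}(v_\delta,D)\lesssim M\eps\delta\qquad\text{for }\tau'=\eps^{31}\delta^{3/4}.
\]
\end{theorem}
\begin{proof}
Split $G=G'+G''$, where $G'$ contains the entries of modulus above $\eps^{30}$. By \eqref{eq:parseval} and polarization,
\[
\langle v_\delta(\cdot-x),d_i\rangle=\sum_\mu G_{i\mu}\langle v(\cdot-x),\gamma_\mu\rangle=:\varphi_i^{(1)}(x)+\varphi_i^{(2)}(x),
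\]
where the two terms come from $G'$ and $G''$, respectively. Stationary phase shows that $\widehat v$ is a sum of two terms satisfying the upper bounds in \eqref{eq:symbol}. By Plancherel's theorem and \eqref{eq:main},
\[
\sum_i\|\varphi_i^{(2)}\|^2\lesssim\delta^3\|G''\|_F^2\lesssim M\eps\delta .
\]
Linearizing the phases as in Lemma \ref{lem:probe} shows that the conjugate of $x\mapsto\langle v(\cdot-x),\gamma_\mu\rangle$ is a sum of two translates of functions $\delta^{3/4}\phi(\Lambda_\nu x)$, with profiles $\phi$. Its $L^1$ norm is thus $O(\delta^{9/4})$. Since $\sum|G'_{i\mu}|\le\eps^{-30}\|G\|_F^2$, we obtain $\sum_i\|\varphi^{(1)}_i\|_{L^1}\lesssim\eps^{-30}\delta^{1/4}$. The claim follows from $\min(|s+t|^2,\tau'^2)\le2\tau'|s|+2|t|^2$.
\end{proof}

\begin{remark}[Size of the codes]
For a disc, $\|v_\delta\|^2\asymp\delta$. Thresholding at $\tau'$ thus discards a fraction $O(M\eps)$ of this energy. For fixed $\eps$ and $M$, the number of retained atoms, integrated over the shifts, is $O(\delta^{-1/2})$. This is the number of curvelets needed to cover the edge, whereas isotropic atoms of width $\delta$ would need order $\delta^{-1}$.
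\end{remark}

\section{Conclusion and Outlook}
For piecewise smooth images with curved edges, the identifiability question of \cite{DHS} has a geometric answer in the regime \eqref{eq:param}. At the scale selected by the parameters, every nearly optimal orthogonal dictionary for \eqref{eq:Pq} is a sparse mixture of curvelets, up to a relative energy $O(\eps)$. The image affects the constants but not the system that is identified. The reason is that overlapping patches expose each atom to all translates of two edges of different curvature.

Several questions remain open. Our results are asymptotic and the exponent $30$ is not optimized, so they give no information about patches of $8\times8$ pixels. They apply to any iterate of the nested algorithm of \cite{DHS} that satisfies the stated bound on the objective, but we do not show that this bound is reached from an arbitrary initialization. We also do not treat the $\ell_1$ penalty without subtraction of a local mean. In that case coarse scales dominate the bound \eqref{eq:coef0}, and comparing objective values no longer gives the estimate that our proof needs. Finally, Lemma \ref{lem:key} uses planar geometry and Lemma \ref{lem:shift} uses orthogonality. Volumetric images and overcomplete synthesis dictionaries require further ideas.

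\appendix
\section*{Appendix A: Proof of Lemma \ref{lem:coef}}
For $j=0$ both estimates follow from rapid decay and $\|H_1u\|_{L^1}\lesssim\delta$. Let $j\ge1$. For a profile $\phi$ write $\phi_\mu(y)=\delta_j^{-3/4}\phi(\Lambda_\nu y-k)$.

\emph{Step I: integrals over arcs.} Let $\Gamma$ be a segment of length at most one, or a subarc of a translate of one of the arcs in (A1). Let $g$ be smooth on $\Gamma$ with uniform bounds on all derivatives; it may depend on $\nu$. We claim that
\begin{equation}\label{eq:arc}
\sum_{\mu\in\M_j}\Big|\delta_j\int_\Gamma g\phi_\mu\dd\mathcal H^1\Big|^s\lesssim\delta_j^{3s/4-1/2}.
\end{equation}
Use a smooth partition of unity in arc length to split $\Gamma$ into $O(\delta_j^{-1/2})$ pieces of length at most $2\sqrt{\delta_j}$. Only $O(1)$ pieces contain an endpoint of $\Gamma$; call the others interior. Parametrize a piece with speed $\sqrt{\delta_j}$, and let $y(t)$, $0\le t\le t_1\le2$, be its image under $\Lambda_\nu$. Its contribution to the integral in \eqref{eq:arc}, including the factor $\delta_j$, is $\delta_j^{3/4}Z(k)$, where
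\[
Z(k)=\int_0^{t_1}\chi(t)\,\phi(y(t)-k)\dd t
\]
and $\chi$ has uniformly bounded derivatives. Put $m=y_1'(0)=\delta_j^{-1/2}\nu\cdot\mathbf t$, with $\mathbf t$ the initial unit tangent. Then $y_1'=m+O(1)$, while $y_2'$ and all higher derivatives of $y$ are $O(1)$. The curve $y$ has length $O(1+|m|)$, so rapid decay gives $\sum_k|Z(k)|^s\lesssim1+|m|$.

For large $|m|$ we use the identity
\[
\phi(y-k)=\frac1{y_1'}\frac{\mathrm d}{\mathrm dt}\big[\partial_1^{-1}\phi(y-k)\big]-\frac{y_2'}{y_1'}\,\partial_2\partial_1^{-1}\phi(y-k).
\]
Integration by parts writes $Z$ as $m^{-1}$ times a sum of two integrals of the same form, plus boundary terms. The boundary terms vanish for interior pieces. Otherwise their $s$-th powers have sum $O(1)$ over $k$. After $n\ge3/s$ repetitions, we obtain $\sum_k|Z(k)|^s\lesssim(1+|m|)^{-2}$ for interior pieces and $\sum_k|Z(k)|^s\lesssim1$ for the others. Summing over $\nu$ gives $O(1)$ for each interior piece and $O(\delta_j^{-1/2})$ for each of the others. Since $s\le1$, this proves \eqref{eq:arc}.

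\emph{Step II: proof of \eqref{eq:coef0}.} Let $E=(\Omega_l+x)\cap Q$ and $g=g_l(\cdot-x)$. An arc with monotone coordinates meets $Q$, and every line parallel to an axis, in a connected set. Hence the boundary of $E$ in the Gauss--Green formula consists of a bounded number of arcs as in Step I. Put $\phi^{(n)}=\partial_1^{-n}\psi_j$, so that $\phi_\mu^{(n-1)}=\delta_j\,\nu\cdot\nabla\phi_\mu^{(n)}$. With the outer normal $\mathbf n$,
\[
\int_Eg\gamma_\mu=\sum_{i=1}^n\delta_j^i\int_{\partial E}(\nu\cdot\mathbf n)\big[(-\nu\cdot\nabla)^{i-1}g\big]\phi^{(i)}_\mu\dd\mathcal H^1
+\delta_j^n\int_E\big[(-\nu\cdot\nabla)^ng\big]\phi_\mu^{(n)} .
\]
The boundary terms are covered by \eqref{eq:arc}. The $s$-th powers of the last term have sum $O(\delta_j^{ns-2})$ over $\mu$, which is $O(\delta_j)$ for $n\ge3/s$. Summing over $l$ gives \eqref{eq:coef0}.

\emph{Step III: proof of \eqref{eq:coef1}.} Averaging \eqref{eq:coef0} with $s=1$ over translates gives the bound $O(\delta_j^{1/4})$. For the other bound we use the identities of measures
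\[
H_1u=\delta\iint_0^1y\cdot(\nabla u)(\cdot-t\delta y)\dd t\dd\kappa(y),\qquad
\nabla u=\sum_l\big(\one_{\Omega_l}\nabla g_l-g_l\,\mathbf n\,\mathcal H^1|_{\partial\Omega_l}\big).
\]
After translation and restriction to $Q$, the coefficients of the volume terms have $\ell_1$ norm $O(\delta_j^{1/4})$ by Step II. Those of the boundary terms have $\ell_1$ norm $O(\delta_j^{-3/4})$ by \eqref{eq:arc}. The left-hand side of \eqref{eq:coef1} is therefore $O(\delta\,\delta_j^{-3/4})$. \qed

\end{document}
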